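\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
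\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sig}{sig}

\title{Density Ratio Estimation without Saturation\\ by Re-linearized Iterated Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator of the ratio of two probability densities should converge faster when the ratio is more regular. \citet{gruber24} state that iterated Tikhonov regularization does so for every regularity index $r>0$. We prove that this is true for $r\le 3/2$ and false in general beyond it: with the logistic loss the method saturates, whatever the number of iterations and the regularization parameters. We remove the saturation by applying iterated regularization to successive quadratic models of the risk. Combined with clipping and aggregation, this gives one estimator that attains the minimax rate for all $r>-1/2$, without logarithmic factors and without knowledge of regularity or capacity. This range includes bounded targets outside the reproducing kernel Hilbert space. We prove a matching lower bound for every loss considered.
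\end{abstract}

\section{Introduction}

Let $P\ll Q$ be probability measures from which we observe independent samples of sizes $m$ and $n$. The task is to recover $\beta:=\mathrm{d}P/\mathrm{d}Q$, which is needed in covariate shift adaptation, two-sample testing and divergence estimation \citep{sugiyama12}. Many methods fit a model $g(f)$, with $f$ in a reproducing kernel Hilbert space (RKHS) $\HH$, by minimizing a Bregman divergence $B_F(\beta,g(f))$. Equivalently, they minimize the risk of a loss $\ell_y$ for separating $P$ (label $y=1$) from $Q$ (label $y=-1$), see \citet{menon16}.

\begin{example}\label{ex:losses}
Four standard choices are the following.
\begin{itemize}
\setlength\itemsep{0em}
\item Least squares importance fitting (KuLSIF): $\ell_1(u)=-u$ and $\ell_{-1}(u)=u^2/2$.
\item Logistic regression (LR): $\ell_y(u)=\log(1+e^{-yu})$.
\item Exponential loss (Exp): $\ell_y(u)=e^{-yu}$.
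\item Square loss (SQ): $\ell_y(u)=(1-yu)^2$.
\end{itemize}
\end{example}

Tikhonov regularization of the empirical risk $\hR$ \emph{saturates}: past a certain regularity, its rate no longer improves. As a remedy, \citet{gruber24} propose the iteration
\begin{equation}\label{eq:IT}
f_\z^{\lambda,t+1}:=\argmin_{f\in\HH}\ \hR(f)+\frac{\lambda}{2}\norm{f-f_\z^{\lambda,t}}^2,\qquad f_\z^{\lambda,0}:=0 .
\end{equation}
For sample size $N$, regularity $r>0$ and capacity $\alpha\ge1$, their Theorem~1 asserts the error rate
\begin{equation}\label{eq:rate}
N^{-\frac{2s\alpha}{2s\alpha+1}}
\end{equation}
with $s=\min\{r+\frac12,t\}$. It needs a risk minimizer in $\HH$ and knowledge of $r$ and $\alpha$, and optimality is claimed for SQ only.

There is also a more basic obstacle. The first iterate has a bias of order $\lambda$. A non-quadratic loss can feed the square of this bias into directions of small curvature, and later iterates inherit it, because each is anchored at its predecessor. We show that this invalidates the asserted rate for $s>2$. We therefore use the previous estimate only as the point at which the risk is expanded, and restart the regularization from zero.

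Our contributions are the following.
\begin{itemize}
\setlength\itemsep{0em}
\item We construct an estimator without tuning parameters that attains the rate \eqref{eq:rate} with $s=r+\frac12$ for all $r>-\frac12$ and $\alpha\ge1$. It needs neither self-concordance nor an embedding condition (Theorem~\ref{thm:main}).
\item We prove that this rate is minimax optimal for each loss we consider (Theorem~\ref{thm:lower}).
\item We prove that Eq.~\eqref{eq:IT} attains the rate \eqref{eq:rate} with $s=\min\{r+\frac12,t,2\}$, and that no tuning removes the cap~$2$ (Theorem~\ref{thm:IT}). For LR and $r>\frac32$, our estimator is thus polynomially faster in the worst case.
\end{itemize}

\section{Related Work}

For the square loss, optimal rates and saturation are well understood \citep{caponnetto07,bauer07,blanchard18,li23}. \citet{marteau19} obtain the rate \eqref{eq:rate} for self-concordant losses and $0\le r\le\frac12$. \citet{zellinger23} transfer it to density ratios and make it adaptive. The extension to $r>\frac12$ is stated by \citet{beugnot21}, and the theorem of \citet{gruber24} is deduced from it. Theorem~\ref{thm:IT} contradicts both statements for $s>2$, and Remark~\ref{rem:gap} locates the failing step. We know of no other result that gives the rate \eqref{eq:rate} for non-quadratic losses and all large $r$ under these assumptions.

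\citet{gruber26} aggregate density ratio models with different hyperparameters and report minimax rates without knowledge of the regularity. We also adapt by aggregation and claim no novelty for that idea. Our contribution is a family of candidates that contains a rate-optimal member for every $r>-\frac12$. Other recent estimators use linear spectral methods \citep{liu26}, mixtures of least squares problems \citep{bach26} or local polynomials \citep{holzmann26}, under different regularity conditions.

Applying a regularization method of high qualification to successive linearizations is an idea of \citet{bakushinskii95} for nonlinear operator equations; see \citet{bauer09} for random noise. We carry it over to empirical risks, where the operator itself is random. Our localization follows \citet{marteau19}, and our bias estimate uses the usual perturbation arguments for spectral filters \citep{bauer07,blanchard18}.

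For $r<0$, the standard square loss analyses give the rate \eqref{eq:rate} if $2r+1/\alpha>0$ \citep{lin20} or under an embedding condition \citep{fischer20}. General losses are treated by \citet{kalogridis26}, for Tikhonov regularization, and by \citet{steinwart08} and \citet{schoelpple26}, whose approximation error condition corresponds to $r\le0$. We take clipping from \citet{steinwart08}. Our proof for $r\le0$ extends the leave-one-out argument of \citet{forster02} and \citet{mourtada21} from least squares to general losses and two samples.

\section{Notation}\label{sec:notation}

\paragraph{Class Probability Estimation}
Let $\X$ be a compact metric space and $\Y=\{-1,1\}$. Let $\rho$ be the law of $Z=(X,Y)$, where $Y$ is uniform, $X\sim P$ given $Y=1$, and $X\sim Q$ given $Y=-1$. Its marginal on $\X$ is $\rho_\X$. We list both samples as $z_i=(x_i,y_i)$, $i\le m+n$, with weights $\omega_i=\frac1{2m}$ if $y_i=1$ and $\omega_i=\frac1{2n}$ otherwise. We put
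\[
\Risk(f):=\E\,\ell_Y(f(X)),\qquad \hR(f):=\sum_i\omega_i\ell_{y_i}(f(x_i)),\qquad N:=2\min\{m,n\}.
\]
The $z_i$ are independent, and
\begin{equation}\label{eq:weights}
\omega_i\le 1/N,\qquad \textstyle\sum_i\omega_i\,\mathrm{Law}(z_i)=\rho .
\end{equation}
\citet{gruber24} treat the pooled sample as i.i.d.\ from $\rho$. Our upper bounds then apply conditionally on the labels, and $N\ge(m+n)/2$ with probability tending to one.

All losses are strictly proper composite: for $\eta\in(0,1)$, the function $\eta\ell_1+(1-\eta)\ell_{-1}$ has a unique minimizer $\Psi(\eta)$, and $\Psi$ is injective. The Bayes model $f^\ast(x)$ minimizes $u\mapsto\E[\ell_Y(u)\mid X=x]$.

\paragraph{Learning in RKHS}
The kernel $k$ of $\HH$ is continuous, and $k_x:=k(x,\cdot)$ satisfies $\norm{k_x}\le R$. We write $f_\HH$ for a minimizer of $\Risk$ over $\HH$, when there is one. For an operator $\bA$, we put $\bA_\lambda:=\bA+\lambda I$ and denote the Hilbert--Schmidt norm by $\norm{\bA}_\HS$. The projection of $u\in\mathbb R$ onto $[-M,M]$ is $[u]_M$.

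\section{Re-linearized Iterated Regularization}

The following identity lets us work with risks throughout.

\begin{lemma}[\citealp{menon16}]\label{lem:bregman}
Let the conditional Bayes risk $G(\eta):=\eta\ell_1(\Psi(\eta))+(1-\eta)\ell_{-1}(\Psi(\eta))$ be twice differentiable. With $F(h):=-\int(1+h)\,G(\frac{h}{1+h})\diff Q$ and $g(f):=\frac{\Psi^{-1}\circ f}{1-\Psi^{-1}\circ f}$, one has $B_F(\beta,g(f))=2(\Risk(f)-\Risk(f^\ast))$.
\end{lemma}

\paragraph{Regular targets}
For $f\in\HH$, consider the quadratic model
\[
q_f(h):=\langle\nabla\hR(f),h-f\rangle+\tfrac12\langle h-f,\nabla^2\hR(f)(h-f)\rangle .
\]
Define $\mathcal S_{\lambda,t}(f):=h_t$, where $h_0:=0$ and
\begin{equation}\label{eq:inner}
h_{j+1}:=\argmin_{h\in\HH}\ q_f(h)+\frac{t\lambda}{2}\norm{h-h_j}^2 .
\end{equation}
Starting from the Tikhonov estimator, we set
\begin{equation}\label{eq:outer}
\widehat f_0^{\lambda,t}:=f_\z^{\lambda,1},\qquad \widehat f_{K+1}^{\lambda,t}:=\mathcal S_{\lambda,t}\big(\widehat f_K^{\lambda,t}\big).
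\end{equation}
For KuLSIF and SQ the model is exact, so $\widehat f_K^{\lambda,t}=f_\z^{t\lambda,t}$ for $K\ge1$. The two methods differ only for non-quadratic losses.

\paragraph{Rough targets}
For $M\ge1$, let $L_M:=\max_{y,|u|\le M}|\ell_y'(u)|$ and
\[
\widetilde\ell_y(u):=\ell_y([u]_M)+\pi(u),\qquad \pi(u):=L_M|u-[u]_M|+(u-[u]_M)^2 .
\]
If $\ell_y$ is convex, so is $\widetilde\ell_y$. We define
\begin{equation}\label{eq:clip}
\bar f^{\lambda,M}:=[\widetilde f\,]_M,\qquad \widetilde f:=\argmin_{f\in\HH}\ \sum_i\omega_i\widetilde\ell_{y_i}(f(x_i))+\frac\lambda2\norm f^2 .
\end{equation}

\paragraph{Unknown regularity}
Let $\Y_+$ be the set of labels for which $\ell_y$ is not affine; it is non-empty by strict properness. Put $\Lambda:=\lceil\log N\rceil$. Let $M_N$ be the largest positive integer $M\le\Lambda$ such that $L_M\le\Lambda$ and $\ell_y''\ge1/\Lambda$ on $[-M,M]$ for $y\in\Y_+$, or $M_N:=1$ if there is none. Split both samples into halves. From the first halves, compute the candidates
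\[
\big[\widehat f_\Lambda^{\lambda,\Lambda}\big]_{M_N}\quad\text{and}\quad\bar f^{\lambda,M},\qquad \lambda\in\{2^{-1},\dots,2^{-\Lambda^2}\},\quad M\in\{1,\dots,M_N\}.
\]
The estimator $f_\z^{\mathrm{agg}}$ minimizes the empirical risk of the second halves over the convex hull of the candidates.

\subsection{Algorithmic Realization}

Write $h_j=\sum_ic_i^jk_{x_i}$ and let $\mathbf K$ be the Gram matrix. Put $W:=\mathrm{diag}(\omega_i\ell''_{y_i}(f(x_i)))$ and $b_i:=W_{ii}f(x_i)-\omega_i\ell_{y_i}'(f(x_i))$. Then Eq.~\eqref{eq:inner} is solved by
\[
(W\mathbf K+t\lambda I)\,c^{j+1}=t\lambda\,c^j+b .
\]
Each outer step therefore costs one matrix factorization and $t$ substitutions. Eq.~\eqref{eq:clip} and the aggregation are finite-dimensional convex problems.

\section{Learning Theoretic Analysis}

\begin{assumption}[loss]\label{ass:loss}
Each $\ell_y$ has a locally Lipschitz second derivative, and $\ell_y''>0$ on $\mathbb R$ for $y\in\Y_+$.
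\end{assumption}

By Gr\"onwall's inequality, this follows from the pseudo self-concordance $|\ell_y'''|\le\ell_y''$ assumed by \citet{gruber24}. It covers Example~\ref{ex:losses}.

The target $f_\circ$ will be $f_\HH$ or $f^\ast$. It determines the measure $\mathrm d\mu(x):=\E[\ell_Y''(f_\circ(x))\mid X=x]\diff\rho_\X(x)$, the Hessian $\bH:=\int k_x\otimes k_x\diff\mu(x)$ on $\HH$, and the operator $\bL h:=\int k_xh(x)\diff\mu(x)$ on $L^2(\mu)$.

\begin{assumption}[source condition]\label{ass:source}
One of the following holds.
\begin{itemize}
\setlength\itemsep{0em}
\item $r>0$, the target $f_\circ:=f_\HH$ exists, and $f_\circ=\bH^rv$ for some $v\in\HH$.
\item $-\frac12<r\le0$, the target $f_\circ:=f^\ast$ is bounded, and $f_\circ=\bL^{r+1/2}v$ for some $v\in L^2(\mu)$.
\end{itemize}
\end{assumption}

\begin{assumption}[capacity condition]\label{ass:cap}
For some $\alpha\ge1$ and $S>0$, we have $\df_\lambda\le S\lambda^{-1/\alpha}$ for $\lambda\in(0,1]$. Here $\df_\lambda:=\E\norm{\ell_Y'(f_\circ(X))\bH_\lambda^{-1/2}k_X}^2$ if $r>0$, and $\df_\lambda:=\Tr(\bH\bH_\lambda^{-1})$ if $r\le0$.
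\end{assumption}

For $r>0$ these are the conditions of \citet{gruber24}. The case $r\le0$ continues the same scale to targets outside $\HH$. For LR with $f_\circ=f^\ast$, the two expressions for $\df_\lambda$ agree. The last assumption is used only for rough targets and for adaptation.

\begin{assumption}[domination]\label{ass:dom}
The measure $\nu:=\rho(\cdot\times\Y_+)$ satisfies $\rho_\X\le D\nu$ for some $D\ge1$.
\end{assumption}

This holds with $D=1$ for LR, Exp and SQ. For KuLSIF it says that $\beta$ is bounded. In view of Lemma~\ref{lem:bregman}, we measure the error $B_F(\beta,g(f))-B_F(\beta,g(f_\circ))$ by
\[
\Err(f):=2\big(\Risk(f)-\Risk(f_\circ)\big),\qquad\text{and we put}\qquad\lambda_N(s):=N^{-\frac{\alpha}{2s\alpha+1}} .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:loss}--\ref{ass:cap} hold. Let $s:=r+\frac12$, $\delta\in(0,1)$ and $\frac12\lambda_N(s)\le\lambda\le\lambda_N(s)$. There are $C$ and $N_0$ such that, for $N\ge N_0$,
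\[
\Err(f)\le C\,N^{-\frac{2s\alpha}{2s\alpha+1}}\qquad\text{with probability at least }1-\delta
\]
in each of the following cases.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] $r>0$ and $f=\widehat f_K^{\lambda,t}$, simultaneously for all $t\ge s$ and $K\ge2r-1$. Here also $\norm{f-f_\HH}\le C\lambda^r$.
\item[(b)] $r\le0$, Assumption~\ref{ass:dom} holds, and $f=\bar f^{\lambda,M}$ with $M\ge\norm{f^\ast}_\infty+1$. Here the bound also holds in expectation.
\item[(c)] $r>-\frac12$ is arbitrary, Assumption~\ref{ass:dom} holds, and $f=f_\z^{\mathrm{agg}}$.
\end{enumerate}
The constants depend only on $\ell,r,\alpha,\delta$ and on upper bounds for $R,S,\norm v,\norm{f_\circ}_\infty$ and, where they occur, $D$ and $M$.
\end{theorem}

The rate cannot be improved for any loss.

\begin{theorem}\label{thm:lower}
Let $\ell$ satisfy Assumption~\ref{ass:loss}, and let $r>-\frac12$, $s=r+\frac12$, $\alpha>1$ and $m=n$. On $\X=\mathbb R/\mathbb Z$, take $k(x,x')=1+\sum_{l\neq0}|l|^{-\alpha}e^{2\pi\mathrm il(x-x')}$. There are $B,c>0$ with the following property. For all large $N$ and every estimator $\widehat f$, some pair $(P,Q)$ satisfies Assumptions~\ref{ass:source}--\ref{ass:dom} with $S,D,\norm v,\norm{f_\circ}_\infty\le B$, and
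\[
\Err(\widehat f)\ge c\,N^{-\frac{2s\alpha}{2s\alpha+1}}\qquad\text{with probability at least }1/8 .
\]
\end{theorem}

Letting $\alpha\downarrow1$ shows that the exponent in Theorem~\ref{thm:main} is also optimal for $\alpha=1$. The next result shows that Eq.~\eqref{eq:IT} cannot replace Eq.~\eqref{eq:outer}.

\begin{theorem}\label{thm:IT}
(a) Let Assumptions~\ref{ass:loss}--\ref{ass:cap} hold with $r>0$. Fix $t\ge1$ and $\delta\in(0,1)$, and put $s:=\min\{r+\frac12,t,2\}$ and $\lambda:=\lambda_N(s)$. For large $N$, we have $\Err(f_\z^{\lambda,t})\le CN^{-\frac{2s\alpha}{2s\alpha+1}}$ with probability at least $1-\delta$, where $C$ does not depend on $N$.

(b) Let $\ell$ be the logistic loss, $\alpha>1$ and $m=n$. There are $\X,k,P,Q$ and $c>0$, independent of $N$, such that $f^\ast\in\HH$, Assumptions~\ref{ass:loss}--\ref{ass:dom} hold for every $r>0$, and with probability tending to one,
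\[
\inf_{\lambda>0,\ t\ge1}\Err(f_\z^{\lambda,t})\ \ge\ c\,N^{-\frac{4\alpha}{4\alpha+1}}(\log N)^{-2}.
\]
The bound persists if the infimum allows a different $\lambda$ in each step.

Both parts also hold for $N$ i.i.d.\ observations from $\rho$ with weights $\omega_i=1/N$.
\end{theorem}

\begin{remark}
The problem in part (b) meets all hypotheses of \citet[Theorem~1]{gruber24}, so that theorem fails when $\min\{r+\frac12,t\}>2$. For instance, with $\alpha=2$ the best tuned iterate of Eq.~\eqref{eq:IT} has error at least $cN^{-8/9}(\log N)^{-2}$. On the same problem, $f_\z^{\mathrm{agg}}$ has error $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$. Part (b) concerns single iterates, not their linear combinations.
\end{remark}

\begin{remark}\label{rem:gap}
Let $\Risk_\lambda:=\Risk+\frac\lambda2\norm\cdot^2$, and let $\bA$ commute with $\bH$. Lemma~1 of \citet{beugnot21} implies that $\bA(f-f_\HH)=0$ whenever $\bA(\nabla\Risk_\lambda(f)-\nabla\Risk_\lambda(f_\HH))=0$. This is false in general, because $\bA$ need not commute with the Hessians between $f_\HH$ and $f$. Appendix~\ref{app:counter} gives an explicit instance.
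\end{remark}

\section{Conclusion and Future Work}

With the logistic loss, iterated Tikhonov regularization postpones saturation to $r=\frac32$ but does not remove it. Re-linearization removes it, clipping covers bounded targets outside the RKHS, and aggregation then gives the minimax rate adaptively for all $r>-\frac12$.

Our results concern rates. We have not optimized the constants or their dependence on $\delta$, and we report no experiments. The kernel in Theorem~\ref{thm:IT}(b) is built for the purpose, so it remains to determine for which common kernels Eq.~\eqref{eq:IT} saturates. Unbounded targets and lower bounds for strongly unbalanced samples are also left open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

In all appendices $N$ is large, and $c,C>0$ are constants that may change from line to line. The choice of $\lambda$ gives
\begin{equation}\label{eq:balance}
(1+\df_\lambda)/N\le C\lambda^{2s}\le CN^{-\frac{2s\alpha}{2s\alpha+1}} .
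\end{equation}

\subsection{Regular Targets}\label{app:regular}

Let $r>0$, so that $s>\frac12$. In this subsection we use only independence and Eq.~\eqref{eq:weights} about the sample. Put $\norm e_\lambda:=\norm{\bH_\lambda^{1/2}e}$ and $\norm e_*:=\norm{\bH_\lambda^{-1/2}e}$. Then $\norm e\le\lambda^{-1/2}\norm e_\lambda$ and $\norm{\lambda e}_*\le\norm e_\lambda$. Let $\xi:=\nabla\hR(f_\circ)$, $w_i:=\ell_{y_i}''(f_\circ(x_i))$ and $\hH:=\sum_i\omega_iw_i\,k_{x_i}\otimes k_{x_i}$.

We use the following consequence of \citet[Theorem~7.7.1]{tropp15}, which passes to separable Hilbert spaces by finite-rank projection. Let $X_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators. If $\norm{X_i}\le U\le\frac19$, $\norm{\sum_i\E X_i^2}\le U$ and $\Tr\sum_i\E X_i^2\le Ud$, then
\begin{equation}\label{eq:tropp}
\textstyle\mathbb P\big(\norm{\sum_iX_i}>\frac12\big)\le8(d+1)e^{-1/(10U)} .
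\end{equation}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$,
\[
\norm\xi_*\le C\lambda^s,\qquad\norm{\hH-\bH}_\HS\le C\lambda^s,\qquad\tfrac12\bH_\lambda\preceq\hH_\lambda\preceq2\bH_\lambda .
\]
\end{lemma}

\begin{proof}
We have $\E\xi=\nabla\Risk(f_\HH)=0$ and $\E\hH=\bH$. By Eq.~\eqref{eq:weights}, $\E\norm\xi_*^2\le\df_\lambda/N$ and $\E\norm{\hH-\bH}_\HS^2\le C/N$. Markov's inequality and Eq.~\eqref{eq:balance} give the first two claims.

For the third, let $V_i:=w_i\,\bH_\lambda^{-1/2}k_{x_i}\otimes\bH_\lambda^{-1/2}k_{x_i}$ and $X_i:=\omega_i(V_i-\E V_i)$. Since $0\preceq V_i\preceq(C/\lambda)I$, we get $\sum_i\E X_i^2\preceq\frac C{N\lambda}\bH\bH_\lambda^{-1}$. Hence Eq.~\eqref{eq:tropp} applies with $U=C/(N\lambda)$ and $d=C/\lambda$. Its right side tends to zero, because $N\lambda$ grows like a positive power of $N$.
\end{proof}

The rest of this subsection is deterministic and takes place on this event.

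\begin{lemma}\label{lem:local}
There is a constant $\epsilon_0\in(0,1/R]$ such that the following holds for $\norm e\le\epsilon_0$ and $\bA(e):=\nabla^2\hR(f_\circ+e)$.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(i)] $\frac14\bH_\lambda\preceq\bA(e)_\lambda\preceq4\bH_\lambda$ and $\Err(f_\circ+e)\le2\norm e_\lambda^2$.
\item[(ii)] $\norm{\bA(e)-\bH}_\HS\le C(\lambda^s+\norm e_\lambda)$.
\item[(iii)] For $\bA\in\{\hH,\bA(e)\}$, we have $\nabla\hR(f_\circ+e)=\xi+\bA e+\Gamma$ with $\norm\Gamma_*\le C\norm e\,\norm e_\lambda$.
\item[(iv)] If $h\in\HH$ and $\zeta:=\norm{\xi+\lambda(f_\circ-h)}_*\le\epsilon_0\sqrt\lambda/9$, then the minimizer $f$ of $\hR+\frac\lambda2\norm{\cdot-h}^2$ satisfies $\norm{f-f_\circ}_\lambda\le9\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:loss} and the boundedness of $f_\circ$, there is $C_1\ge1$ with
\[
|\ell_y''(f_\circ(x)+u)-\ell_y''(f_\circ(x))|\le C_1|u|\,\ell_y''(f_\circ(x))\qquad\text{for }|u|\le1 .
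\]
Take $\epsilon_0:=1/(2C_1R)$. Then
\begin{equation}\label{eq:relative}
\pm(\bA(e)-\hH)\preceq C_1R\norm e\,\hH\preceq\tfrac12\hH ,
\end{equation}
and likewise for the Hessians of $\Risk$. With Lemma~\ref{lem:event} and Taylor's formula, this gives (i).

By Cauchy--Schwarz, $\norm{\bA(e)-\hH}_\HS\le C\sum_i\omega_iw_i|e(x_i)|\le C\langle e,\hH e\rangle^{1/2}$, which gives (ii).

In (iii) we have $\Gamma=\int_0^1(\bA(\tau e)-\bA)e\diff\tau$. By Eq.~\eqref{eq:relative}, $\norm{\bH_\lambda^{-1/2}(\bA(\tau e)-\bA)\bH_\lambda^{-1/2}}\le C\norm e$.

For (iv), we may assume $\zeta>0$. If $\norm e_\lambda=9\zeta$, then $\norm e\le\epsilon_0$. By (i), the objective at $f_\circ+e$ exceeds its value at $f_\circ$ by at least $-9\zeta^2+\frac{81}8\zeta^2>0$. By convexity, the minimizer lies inside this ellipsoid.
\end{proof}

Put $\theta:=0$ if $r\le\frac12$, and $\theta:=\lambda^{\min\{r,1\}-1/2}$ otherwise.

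\begin{lemma}\label{lem:bias}
Let $\norm e\le\epsilon_0$ and $\bA=\bA(e)$. If $0\le\chi(\sigma)\le C\lambda^s(\sigma+\lambda)^{-s}$ for $\sigma\ge0$, then
\[
\norm{\chi(\bA)f_\circ}_\lambda\le C\lambda^s+C\theta\norm e_\lambda .
\]
\end{lemma}

\begin{proof}
Write $f_\circ=\bH_\lambda^rv'$ with $\norm{v'}\le\norm v$. By Lemma~\ref{lem:local}(i), it suffices to bound $\norm{\bA_\lambda^{1/2}\chi(\bA)\bH_\lambda^r}$. Spectral calculus gives
\[
\norm{\bA_\lambda^{1/2}\chi(\bA)\bA_\lambda^r}\le C\lambda^s,\qquad\norm{\bA_\lambda^{1/2}\chi(\bA)}\le C\lambda^{1/2}.
\]
If $r\le\frac12$, operator monotonicity of $\sigma\mapsto\sigma^{2r}$ yields $\norm{\bA_\lambda^{-r}\bH_\lambda^r}\le2$, and the claim follows.

Let $r>\frac12$. The function $\varphi(\sigma)=(\sigma+\lambda)^r$ has Lipschitz constant at most $C\lambda^{\min\{r,1\}-1}$ on an interval containing both spectra. Take orthonormal eigenbases $(a_i)$ of $\bA$ and $(h_j)$ of $\bH$, with eigenvalues $\sigma_i$ and $\sigma_j'$. Then $\langle a_i,(\varphi(\bA)-\varphi(\bH))h_j\rangle=(\varphi(\sigma_i)-\varphi(\sigma_j'))\langle a_i,h_j\rangle$. Summing squares gives
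\[
\norm{\bA_\lambda^r-\bH_\lambda^r}_\HS\le C\lambda^{\min\{r,1\}-1}\norm{\bA-\bH}_\HS .
\]
Now write $\bH_\lambda^r=\bA_\lambda^r+(\bH_\lambda^r-\bA_\lambda^r)$ and use Lemma~\ref{lem:local}(ii) and $\theta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\chi(\sigma):=(1+\frac\sigma{t\lambda})^{-t}$ and $\gamma(\sigma):=(1-\chi(\sigma))/\sigma$, extended continuously to $0$. Uniformly in $t\ge s$,
\[
\chi(\sigma)\le\Big(1+\frac{\sigma}{s\lambda}\Big)^{-s}\le\frac{C\lambda^s}{(\sigma+\lambda)^s},\qquad0\le\gamma(\sigma)\le\min\Big\{\frac1\sigma,\frac1\lambda\Big\}\le\frac2{\sigma+\lambda}.
\]
Let $f=f_\circ+e$ with $\norm e\le\epsilon_0$, and let $\bA=\bA(e)$. Solving Eq.~\eqref{eq:inner} gives $\mathcal S_{\lambda,t}(f)=\gamma(\bA)(\bA f-\nabla\hR(f))$. By Lemma~\ref{lem:local}(iii), $\bA f-\nabla\hR(f)=\bA f_\circ-\xi-\Gamma$. Hence
\[
\mathcal S_{\lambda,t}(f)-f_\circ=-\chi(\bA)f_\circ-\gamma(\bA)(\xi+\Gamma).
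\]
Lemma~\ref{lem:local}(i) gives $\norm{\gamma(\bA)h}_\lambda\le8\norm h_*$ for all $h$. With Lemma~\ref{lem:bias}, we obtain a constant $C_2$ such that
\begin{equation}\label{eq:contract}
\norm{\mathcal S_{\lambda,t}(f)-f_\circ}_\lambda\le C_2\lambda^s+C_2(\theta+\norm e)\norm e_\lambda .
\end{equation}

Let $e_K:=\widehat f_K^{\lambda,t}-f_\circ$ and $s_0:=\min\{s,1\}>\frac12$. The source condition gives $\norm{\lambda f_\circ}_*\le C\lambda^{s_0}$. By Lemma~\ref{lem:local}(iv) with $h=0$, we have $\norm{e_0}_\lambda\le C_0\lambda^{s_0}$ for a constant $C_0\ge2C_2$. For large $N$,
\[
C_0\lambda^{s_0-1/2}\le\epsilon_0\qquad\text{and}\qquad q:=C_2(\theta+C_0\lambda^{s_0-1/2})\le\tfrac12 .
\]
By induction, Eq.~\eqref{eq:contract} gives $\norm{e_K}_\lambda\le C_0\lambda^{s_0}$ and $\norm{e_{K+1}}_\lambda\le C_2\lambda^s+q\norm{e_K}_\lambda$ for all $K$. Therefore
\[
\norm{e_K}_\lambda\le2C_2\lambda^s+C_0q^K\lambda^{s_0}.
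\]
If $r\le\frac12$, then $s_0=s$. If $\frac12<r\le1$, then $K\ge1$ and $q^K\le q\le C\lambda^{r-1/2}$. If $r>1$, then $q\le C\lambda^{1/2}$ and $q^K\le q^{2r-1}\le C\lambda^{r-1/2}$. In each case $\norm{e_K}_\lambda\le C\lambda^s$. Thus $\norm{e_K}\le C\lambda^r$, and $\Err(\widehat f_K^{\lambda,t})\le C\lambda^{2s}$ by Lemma~\ref{lem:local}(i).
\end{proof}

\subsection{Rough Targets}

Let $\bT:=\int k_x\otimes k_x\diff\nu(x)$ and $\mathcal N:=\Tr(\bT\bT_\lambda^{-1})$.

\begin{lemma}\label{lem:oracle}
Under Assumptions~\ref{ass:loss} and~\ref{ass:dom}, there is $C=C(\ell,M,D)$ such that, for all $\lambda>0$ and $f\in\HH$,
\[
\E\,\Risk(\bar f^{\lambda,M})\le\E\,\widetilde\ell_Y(f(X))+\frac\lambda2\norm f^2+C\,\frac{\mathcal N}N .
\]
\end{lemma}

\begin{proof}
Write $\bar f=\bar f^{\lambda,M}$ and fix $i$. Let
\[
\bB_i:=\lambda I+\sum_{j\neq i,\ y_j\in\Y_+}\omega_j\,k_{x_j}\otimes k_{x_j},\qquad\tau_i:=\omega_i\langle k_{x_i},\bB_i^{-1}k_{x_i}\rangle,\qquad\pi_i:=\pi(\widetilde f(x_i)).
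\]
Optimality of $\widetilde f$ means $\sum_j\omega_j\gamma_jk_{x_j}+\lambda\widetilde f=0$ for some subgradients $\gamma_j\in\partial\widetilde\ell_{y_j}(\widetilde f(x_j))$. Note that $|\gamma_i|\le L_M+2\sqrt{\pi_i}$.

A superscript $\sharp$ marks the same objects after $x_i$ is replaced by an independent copy $x_i^\sharp$. Subtract the two optimality conditions and take the inner product with $d:=\widetilde f-\widetilde f^\sharp$. Each $\widetilde\ell_y$ is convex, and it is strongly convex on $\mathbb R$ if $y\in\Y_+$. Hence
\[
c\,\langle d,\bB_id\rangle\le\omega_i\big(|\gamma_i|\,|d(x_i)|+|\gamma_i^\sharp|\,|d(x_i^\sharp)|\big).
\]
By Cauchy--Schwarz, $\omega_id(x_i)^2\le\tau_i\langle d,\bB_id\rangle$, and likewise at $x_i^\sharp$. It follows that $|d(x_i)|\le C(|\gamma_i|+|\gamma_i^\sharp|)(\tau_i+\tau_i^\sharp)$. Therefore
\begin{align*}
\ell_{y_i}(\bar f^\sharp(x_i))-\ell_{y_i}(\bar f(x_i))&\le L_M\min\{2M,|d(x_i)|\}\\
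&\le C\Big(1+\sqrt{\pi_i}+\sqrt{\pi_i^\sharp}\Big)\min\{1,\tau_i+\tau_i^\sharp\}\\
&\le\tfrac12(\pi_i+\pi_i^\sharp)+C\min\{1,\tau_i+\tau_i^\sharp\}.
\end{align*}
The pairs $(\pi_i,\tau_i)$ and $(\pi_i^\sharp,\tau_i^\sharp)$ have the same law. Moreover, $\bar f^\sharp$ has the law of $\bar f$ and is independent of $x_i$. Take expectations and sum with weights $\omega_i$. Since $\ell_{y_i}(\bar f(x_i))+\pi_i=\widetilde\ell_{y_i}(\widetilde f(x_i))$, this gives
\[
\E\,\Risk(\bar f)\le\E\sum_i\omega_i\widetilde\ell_{y_i}(\widetilde f(x_i))+C\max_i\E\min\{1,\tau_i\}.
\]
By the definition of $\widetilde f$, the first term is at most $\E\,\widetilde\ell_Y(f(X))+\frac\lambda2\norm f^2$.

For the second term, let $\widehat\bT:=\sum_{y_j\in\Y_+}\omega_jk_{x_j}\otimes k_{x_j}$. If $y_i\in\Y_+$, the Sherman--Morrison formula gives
\[
\min\{1,\tau_i\}\le\frac{2\tau_i}{1+\tau_i}=2\omega_i\langle k_{x_i},\widehat\bT_\lambda^{-1}k_{x_i}\rangle .
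\]
The right sides sum to $2\Tr(\widehat\bT\widehat\bT_\lambda^{-1})$, whose mean is at most $2\mathcal N$ by concavity. Exchangeability within each sample yields $\E\min\{1,\tau_i\}\le4\omega_i\mathcal N$.

If $y_i\notin\Y_+$, pick $j$ with $y_j\in\Y_+$. Then $\bB_i\succeq\bB_j$, both $x_i$ and $x_j$ are independent of $\bB_j$, and $\mathrm{Law}(x_i)\le D\,\mathrm{Law}(x_j)$. Thus
\[
\E\min\{1,\tau_i\}\le D\max\{1,\omega_i/\omega_j\}\,\E\min\{1,\tau_j\}\le4D\mathcal N/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $f^\ast$ is bounded, $\nu\le C\mu$. Hence $\bT\preceq C\bH$, $\mathcal N\le C\df_\lambda$ and $\rho_\X\le C\mu$. For all $u\in\mathbb R$,
\[
\E\big[\widetilde\ell_Y(u)-\ell_Y(f^\ast(x))\mid X=x\big]\le C(u-f^\ast(x))^2 .
\]
For $|u|\le M$, this is Taylor's formula at the minimizer $f^\ast(x)$. For $|u|>M$, it follows from $|u-f^\ast(x)|\ge1+|u-[u]_M|$. So Lemma~\ref{lem:oracle} gives
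\[
\E\,\Err(\bar f^{\lambda,M})\le C\norm{f-f^\ast}_{L^2(\mu)}^2+\lambda\norm f^2+C\df_\lambda/N\qquad\text{for all }f\in\HH .
\]
Let $(\sigma_j,e_j)$ be the eigenpairs of $\bL$ with $\sigma_j>0$, so that the $\sqrt{\sigma_j}e_j$ are orthonormal in $\HH$. Choose $f:=\sum_{\sigma_j\ge\lambda}\sigma_j^s\langle v,e_j\rangle_{L^2(\mu)}e_j$. Since $0<s\le\frac12$, both $\norm{f-f^\ast}^2_{L^2(\mu)}$ and $\lambda\norm f^2$ are at most $\lambda^{2s}\norm v^2$. Eq.~\eqref{eq:balance} gives the bound in expectation. As $\Err\ge0$, Markov's inequality gives it in probability.
\end{proof}

\subsection{Unknown Regularity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Assumption~\ref{ass:loss}, $M_N\to\infty$. For large $N$, we therefore have $M_N\ge\norm{f_\circ}_\infty+2$ and $\Lambda\ge\max\{s,2r-1\}$, and the grid contains a value of $\lambda$ that is admissible for the first halves. By part (a) or (b), with probability at least $1-\delta/2$ some candidate has error at most $CN^{-2s\alpha/(2s\alpha+1)}$. In case (a) the clipping is inactive, since $\norm{e_K}_\infty\le R\epsilon_0\le1$.

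Condition on the first halves. Let $\mathcal F$ be the convex hull of the $d\le2\Lambda^3$ candidates, and let $f^\dagger$ minimize $\Risk$ over $\mathcal F$. For $f\in\mathcal F$, put $\zeta_f(z):=\ell_y(f(x))-\ell_y(f^\dagger(x))$. Optimality of $f^\dagger$ on a convex set gives $\E\zeta_f\ge\frac1{2\Lambda}\norm{f-f^\dagger}_{L^2(\nu)}^2$. Hence
\[
|\zeta_f|\le2\Lambda^2,\qquad\E\zeta_f^2\le2D\Lambda^3\,\E\zeta_f .
\]
The simplex of weights has a $1/N$-net in $\ell^1$ with at most $(3N)^d$ points. Apply Bernstein's inequality on the second halves, with a union bound. With probability at least $1-\delta/2$, every $f$ in the net satisfies
\[
\E\zeta_f\le2\big(\hR(f)-\hR(f^\dagger)\big)+C\Lambda^3\,\frac{d\log(3N)+\log(2/\delta)}N,
\]
where $\hR$ now refers to the second halves. Passing to the nearest net point changes each loss by at most $\Lambda^2/N$. So $\Risk(f_\z^{\mathrm{agg}})\le\Risk(f^\dagger)+C\Lambda^7/N$, and the last term is of smaller order than the rate \eqref{eq:rate}.
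\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The operator in the source condition depends on the target. We choose the marginal $\rho_\X$ so as to cancel this dependence.

Let $u_0:=\Psi(\frac12)$. Then $\ell_{-1}'(u_0)=-\ell_1'(u_0)\neq0$, since otherwise $\Psi$ would be constant. Near $u_0$, define
\[
\eta(u):=\frac{\ell_{-1}'(u)}{\ell_{-1}'(u)-\ell_1'(u)},\qquad w(u):=\eta(u)\ell_1''(u)+(1-\eta(u))\ell_{-1}''(u)>0 .
\]
Then $\Psi(\eta(u))=u$, $\eta(u_0)=\frac12$, and $\eta$ is continuously differentiable with $\eta'(u_0)=w(u_0)/(2\ell_{-1}'(u_0))\neq0$.

Fix a smooth $\psi\not\equiv0$, supported in $(0,1)$, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. Put $J:=\lceil N^{1/(2s\alpha+1)}\rceil$ and $\epsilon:=c_0J^{-s\alpha}$, where $c_0\le1$ is chosen below. For $\vartheta\in\{\pm1\}^J$, let
\[
f_\vartheta(x):=u_0+b+\epsilon\sum_{j=1}^J\vartheta_j\psi(Jx-j+1).
\]
By antisymmetry of $\psi$, the distribution of $f_\vartheta$ under Lebesgue measure does not depend on $\vartheta$. By the intermediate value theorem, one $b\in[-\epsilon,\epsilon]$ therefore gives $\int(2\eta(f_\vartheta)-1)/w(f_\vartheta)\diff x=0$ for all $\vartheta$. The number $A:=\int1/w(f_\vartheta)\diff x$ is also independent of $\vartheta$. Thus
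\[
\mathrm dP_\vartheta:=\frac{2\eta(f_\vartheta)}{A\,w(f_\vartheta)}\diff x,\qquad\mathrm dQ_\vartheta:=\frac{2(1-\eta(f_\vartheta))}{A\,w(f_\vartheta)}\diff x
\]
are probability measures. Their densities, and $A$, lie between $c$ and $C$.

For this pair, $f^\ast=f_\vartheta$ and $\mathrm d\mu=\mathrm dx/A$. So $\bL$ is diagonal in the Fourier basis, with eigenvalues $\max\{1,|l|\}^{-\alpha}/A$. The Sobolev norm of $f_\vartheta$ of order $s\alpha$ is at most $C(1+\epsilon J^{s\alpha})\le C$, by interpolation between integer orders. Hence $\norm{\bL^{-s}f_\vartheta}_{L^2(\mu)}\le C$. If $r>0$, then $f_\HH=f_\vartheta$ and this norm equals $\norm{\bH^{-r}f_\vartheta}$. Both versions of $\df_\lambda$ are at most $C\Tr(\bH\bH_\lambda^{-1})\le C\lambda^{-1/\alpha}$. This verifies Assumptions~\ref{ass:source}--\ref{ass:dom} with uniform constants.

If $\vartheta$ and $\vartheta'$ differ in one coordinate, the densities differ by at most $C\epsilon$, and only on an interval of length $1/J$. The Kullback--Leibler divergence between the laws of the data is then at most $CN\epsilon^2/J\le Cc_0^2$. For small $c_0$, their total variation distance is at most $\frac12$. Under this condition, Assouad's lemma \citep[Theorem~2.12]{tsybakov09} states that every estimator $\widehat\vartheta$ makes at least $J/4$ sign errors in expectation, for some $\vartheta$. It then makes at least $J/8$ errors with probability at least $\frac18$.

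Finally, convexity and $w(u_0)>0$ give $\Err(\widehat f)\ge c\int\min\{(\widehat f-f_\vartheta)^2,1\}\diff x$. Let $\widehat\vartheta_j$ be the sign that minimizes the part of this integral over the $j$th interval. The parts for the two signs sum to at least $\epsilon^2\norm\psi_{L^2}^2/J$. So each sign error contributes at least $c\epsilon^2/J$, and $\Err(\widehat f)\ge c\epsilon^2$ with probability at least $\frac18$. \qed

\section{Proof of Theorem~\ref{thm:IT}}

\subsection{Upper Bound}

The source condition for $r$ implies the one for each smaller positive index. We may thus assume $r=s-\frac12$ and work on the event of Lemma~\ref{lem:event}. Let $e_l:=f_\z^{\lambda,l}-f_\circ$. Applying Lemma~\ref{lem:local}(iv) $t$ times gives $\norm{e_l}_\lambda\le C\lambda^{\min\{s,1\}}$ for $1\le l\le t$. This settles the case $s\le1$.

Let $1<s\le2$, $\Pi:=\lambda\hH_\lambda^{-1}$ and $E:=\max_{1\le l\le t}\norm{e_l}$. By Lemma~\ref{lem:local}(iii), the optimality condition reads $\hH_\lambda e_l=\lambda e_{l-1}-\xi-\Gamma_l$ with $\norm{\Gamma_l}_*\le C\lambda E$. Unrolling it from $e_0=-f_\circ$ gives
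\begin{equation}\label{eq:unroll}
\norm{e_l+\Pi^lf_\circ}_\lambda\le C(\lambda^s+\lambda E).
\end{equation}
Since $\Pi f_\circ=(I+\hH_\lambda^{-1}(\bH-\hH))\,\lambda\bH_\lambda^{-1}f_\circ$ and $\norm{\bH-\hH}\le C\lambda$, we have $\norm{\Pi^lf_\circ}\le\norm{\Pi f_\circ}\le C\lambda^{\min\{r,1\}}$. So Eq.~\eqref{eq:unroll} implies $E\le C\lambda^{\min\{r,1\}}+C\sqrt\lambda\,E$. It follows that $\lambda E\le C\lambda^{\min\{r+1,2\}}\le C\lambda^s$.

As $t\ge s$, Lemma~\ref{lem:bias} with $e=0$ gives $\norm{\Pi^tf_\circ}_\lambda\le C\lambda^s$. Hence $\norm{e_t}_\lambda\le C\lambda^s$, and Lemma~\ref{lem:local}(i) concludes. \qed

\subsection{Lower Bound}\label{app:counter}

\paragraph{The problem}
Let $\X:=(\{0\}\cup\{1/j:j\ge1\})\times\{\pm1,\pm2\}$. We write $(j,u)$ for the point $(1/j,u)$, and call the four points with the same $j$ a cell. Put
\[
\sig(v):=\frac1{1+e^{-v}},\qquad a^\ast:=\log3,\qquad p_j:=\frac{c_1}{j\log^2(j+1)},\qquad\kappa_j:=\frac{j^{-\alpha}}{p_j},
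\]
where $c_1$ makes $\sum_jp_j=\frac14$. Define $P(j,u):=2p_j\sig(a^\ast u)$ and $Q(j,u):=P(j,-u)$, so that $\beta=3^u$.

Let $\psi$ be the odd function with $\psi(1)=1$ and $\psi(2)=-\frac{25}{24}$. Let $\psi_j$ equal $\psi(u)$ on cell $j$ and $0$ elsewhere, and let $\phi:=u$ on all of $\X$. The kernel
\[
k(x,x'):=\phi(x)\phi(x')+\sum_j\kappa_j\psi_j(x)\psi_j(x')
\]
is continuous, because the $\psi_j$ are continuous with disjoint supports and $\kappa_j\to0$. Its RKHS consists of the functions $f=a\phi+\sum_jb_j\psi_j$ with $\norm f^2=a^2+\sum_jb_j^2/\kappa_j<\infty$. It contains $f^\ast=a^\ast\phi$.

Every $f\in\HH$ is odd in $u$. Reflect each observation with label $-1$ by $u\mapsto-u$. In both sampling models, this produces $N$ i.i.d.\ draws from $P$. Let $\widehat P$ be their empirical measure. Then $\hR(f)=\int\ell_1(f)\diff\widehat P$ and
\[
\Risk(f)=\sum_jp_j\Phi(a,b_j),\qquad\Phi(a,b):=2\sum_u\sig(a^\ast u)\,\ell_1(au+b\psi(u)).
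\]
The function $\Phi$ has a positive definite Hessian and is minimal at $(a^\ast,0)$. Hence
\begin{equation}\label{eq:risklow}
\Err(f)\ge c\sum_jp_j\min\{(a-a^\ast)^2+b_j^2,\,1\}.
\end{equation}

Direct calculation gives $\partial_b\Phi(a,0)=V(a)-V(a^\ast)$, where
\[
V(a):=\tanh\frac a2-\frac{25}{24}\tanh a,\qquad V'(a)=\frac{(3\cosh a-5)(8\cosh a+5)}{24(1+\cosh a)\cosh^2a}.
\]
Since $\cosh a^\ast=\frac53$, the function $V$ decreases on $[-a^\ast,a^\ast]$ and increases elsewhere. Also $V''(a^\ast)>0$ and $V(a^\ast)=-\frac13<\frac1{24}=V(-\infty)$. With $d(a):=\min\{|a-a^\ast|,1\}$, it follows that
\begin{equation}\label{eq:drift}
c\,d(a)^2\le\partial_b\Phi(a,0)\le C\,d(a)^2\qquad\text{for all }a\in\mathbb R .
\end{equation}
In particular $\partial_a\partial_b\Phi(a^\ast,0)=0$. So $\phi$ and the $\psi_j$ are eigenvectors of $\bH$, with eigenvalues $\frac14\partial_a^2\Phi(a^\ast,0)>0$ and $j^{-\alpha}\partial_b^2\Phi(a^\ast,0)$. The source condition thus holds for every $r>0$, and $\df_\lambda=\Tr(\bH\bH_\lambda^{-1})\asymp\lambda^{-1/\alpha}$ for $\lambda\le1$.

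For Remark~\ref{rem:gap}, let $\bA$ be the projection onto $\phi^\perp$, and let $f$ minimize $\Risk_\lambda$. The gradient difference is $-\lambda f^\ast$, which $\bA$ annihilates. If $\bA f=0$, then optimality in $b_j$ and Eq.~\eqref{eq:drift} force $f=f^\ast$. This is impossible, since $\nabla\Risk_\lambda(f^\ast)\neq0$.

\paragraph{The event}
Let $J:=\lceil N^{1/(4\alpha+1)}\rceil$ and $\Delta:=\widehat P-P$. Let $\varepsilon$ be the largest of the numbers $|\Delta(j,u)|$ and $|\sum_j\Delta(j,u)|$. Their squares have total expectation at most $2/N$. So $\varepsilon\le N^{-1/2}\log N$ with probability tending to one.

Call a cell $j\in(J,2J]$ \emph{good} if
\[
Z_{j,u}:=-\operatorname{sign}(\psi(u))\,\Delta(j,u)\sqrt{N/P(j,u)}\in[1,2]\qquad\text{for all four }u .
\]
In this range, $P(j,u)\to0$ and $NP(j,u)\to\infty$ uniformly. By Lindeberg's theorem, along any sequence of pairs of distinct cells, the eight variables $Z_{j,u}$ converge in law to independent standard normals. Hence a cell is good with probability $\pi_0+o(1)$, and two cells are both good with probability $\pi_0^2+o(1)$, uniformly, for a constant $\pi_0>0$. By Chebyshev's inequality, at least $\pi_0J/2$ cells are good with probability tending to one. We work on these two events, which do not depend on the algorithm.

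Let $h_j(a):=\partial_{b_j}\hR(a,0)$ and $\widehat p_j:=\sum_u\widehat P(j,u)$. Then
\[
h_j(a)=p_j\,\partial_b\Phi(a,0)-\sum_u\Delta(j,u)\psi(u)\sig(-au).
\]
The function $\partial_a\Risk(\cdot,0)$ is bounded and Lipschitz, and it vanishes at $a^\ast$. So for all $a$ and $j$,
\begin{equation}\label{eq:gradup}
|h_j(a)|\le C(p_jd(a)+\varepsilon),\qquad|\partial_a\hR(a,0)|\le C(d(a)+\varepsilon).
\end{equation}
In a good cell, the noise has the same sign as the term in Eq.~\eqref{eq:drift}. Since $\sum_u\sig(-au)=2$, good cells satisfy
\begin{equation}\label{eq:gradlow}
h_j(a)\ge c\big(p_jd(a)^2+\sqrt{p_j/N}\big)\quad\text{for all }a,\qquad\text{and}\qquad\widehat p_j\le5p_j .
\end{equation}

\paragraph{The iteration}
Take any $t\ge1$ and any parameters $\lambda_1,\dots,\lambda_t>0$. Put $\tau_l:=1/\lambda_l$ and $T:=\sum_l\tau_l$. Let $a_l$ and $b_{j,l}$ be the coordinates of the $l$th iterate $f_l$. Define
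\[
m_{j,l,u}:=\widehat P(j,u)\int_0^1\ell_1''\big(a_lu+v\,b_{j,l}\psi(u)\big)\diff v,\qquad w_{j,l}:=\sum_um_{j,l,u}\psi(u)^2\in[0,\widehat p_j].
\]
Then
\[
\partial_{b_j}\hR(f_l)=h_j(a_l)+w_{j,l}b_{j,l},\qquad\partial_a\hR(f_l)=\partial_a\hR(a_l,0)+\sum_{j,u}m_{j,l,u}\,u\,\psi(u)\,b_{j,l}.
\]
As $|u\psi(u)|\le2\psi(u)^2$, the optimality conditions give
\begin{align}
(1+\tau_l\kappa_jw_{j,l})\,b_{j,l}&=b_{j,l-1}-\tau_l\kappa_jh_j(a_l),\label{eq:brec}\\
|a_l-a_{l-1}|&\le\tau_l|\partial_a\hR(a_l,0)|+2\tau_l\sum_jw_{j,l}|b_{j,l}|.\label{eq:arec}
\end{align}
In a good cell, $h_j>0$ and $\kappa_jw_{j,l}\le\gamma:=5J^{-\alpha}$. Solving Eq.~\eqref{eq:brec} there yields
\begin{equation}\label{eq:blow}
|b_{j,t}|\ge\kappa_j\sum_{l=1}^t\tau_lh_j(a_l)\prod_{i=l}^t(1+\tau_i\gamma)^{-1}.
\end{equation}

\paragraph{Case $T\gamma\ge1$}
By telescoping,
\[
\sum_l\tau_l\gamma\prod_{i\ge l}(1+\tau_i\gamma)^{-1}=1-\prod_i(1+\tau_i\gamma)^{-1}\ge1-\frac1{1+T\gamma}\ge\frac12 .
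\]
Eqs.~\eqref{eq:gradlow} and~\eqref{eq:blow} give $|b_{j,t}|\ge c\,\kappa_j\gamma^{-1}\sqrt{p_j/N}\ge c/\sqrt{Np_j}$ in every good cell. By Eq.~\eqref{eq:risklow}, $\Err(f_t)\ge cJ/N\ge cN^{-4\alpha/(4\alpha+1)}$.

\paragraph{Case $T\gamma<1$}
If $|a_t|\le a^\ast/2$, then $\Err(f_t)\ge c$ by Eq.~\eqref{eq:risklow}. Assume therefore $|a_t|>a^\ast/2$. We first show that $U:=\sum_l\tau_ld(a_l)\ge c$.

Let $G_j:=\sum_l\tau_l|h_j(a_l)|$. By Eq.~\eqref{eq:gradup}, $G_j\le C(p_jU+T\varepsilon)$. Taking absolute values in Eq.~\eqref{eq:brec} and summing over $l$ gives, for every $j$,
\[
\max_l|b_{j,l}|\le\kappa_jG_j\qquad\text{and}\qquad\sum_l\tau_lw_{j,l}|b_{j,l}|\le G_j .
\]
Since $w_{j,l}\le\widehat p_j$ and the $\kappa_j$ are bounded, these combine to
\[
\sum_l\tau_lw_{j,l}|b_{j,l}|\le\min\{1,T\widehat p_j\kappa_j\}\,G_j\le C\big(p_jU+\widehat p_jT^2\varepsilon\big).
\]
Summing Eq.~\eqref{eq:arec} over $l$ now yields $a^\ast/2\le CU+C(T+T^2)\varepsilon$. The last term tends to zero uniformly over all parameter choices, because $T\le J^\alpha$ and $\frac{2\alpha}{4\alpha+1}<\frac12$. So $U\ge c$.

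By Cauchy--Schwarz, $\sum_l\tau_ld(a_l)^2\ge U^2/T\ge cJ^{-\alpha}$. The products in Eq.~\eqref{eq:blow} are at least $e^{-T\gamma}\ge e^{-1}$. With Eq.~\eqref{eq:gradlow}, every good cell therefore has $|b_{j,t}|\ge c\,\kappa_jp_jJ^{-\alpha}\ge cJ^{-2\alpha}$. By Eq.~\eqref{eq:risklow},
\[
\Err(f_t)\ge cJ^{-4\alpha}\sum_{j\text{ good}}p_j\ge c\,N^{-\frac{4\alpha}{4\alpha+1}}(\log N)^{-2}.
\]
No constant depends on $t$ or on $\lambda_1,\dots,\lambda_t$, which completes the proof. \qed

\end{document}
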